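# The last hidden layer decides whether spurious local minima are unavoidable

Claude

*Autonomous unpublished manuscript*

## Abstract

A piecewise linear network whose hidden layers are all wider than its output is known to have spurious local minima on every sample that no affine model fits. These minima lie inside the smooth cells of the loss surface. This paper determines how far that width assumption can be weakened. For leaky ReLU networks with at least two hidden layers and squared loss, we prove that *such minima are unavoidable if and only if the last hidden layer is at least as wide as the output or strictly wider than some earlier layer*, the input included. For constant width, the threshold is $\min\{d_X+1,d_Y\}$. For every other architecture, however deep, we construct a nonlinear sample on which every local minimum in every cell is global. With one hidden layer and $d_X\ne d_Y$, the threshold becomes $\min\{d_X,d_Y\}+1$. For one hidden layer, we also give nonlinear samples with no spurious local minimum anywhere, cell boundaries included.

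## 1 Introduction

Deep linear networks under squared loss have no spurious local minima (Kawaguchi, 2016), but one turning point in the activation can destroy this property. He, Wang and Tao (2020) proved this for networks of any depth and for every sample of distinct points that no affine model fits. Their only architectural hypothesis is that all hidden layers are wider than the output. This excludes undercomplete autoencoders, square invertible networks, and models with more outputs than features.

We ask which architectures force spurious minima on every such sample. The minima of He et al. lie in the open cells on which the activation pattern is constant. We call such local minima *interior*, and obtain an exact answer for them.

> *A leaky ReLU network with widths $d_0,\dots,d_L$ and $L\ge3$ has a spurious interior local minimum on every nonlinear sample of distinct points if and only if*
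> $$d_{L-1}\ \ge\ \min\{d_0+1,\ \dots,\ d_{L-2}+1,\ d_L\}.\tag{1}$$

Necessity is the harder direction. It is not enough to show that the known construction fails. We must control all local minima in all cells of a deep nonlinear network, including those with singular weights or redundant neurons. Our contributions are as follows.

- **Deep networks without spurious interior minima.** When (1) fails, we describe all interior local minima on a family of samples. Each is either global or one of the affine fits used by He et al. For suitable nonlinear labels, the affine fit is global too. This holds for every piecewise linear activation without a flat piece.
- **Spurious minima without a spare neuron.** Under (1), two consecutive turning points can almost cancel and leave a step function. This improves on the affine fit even when every neuron is needed to represent that fit.
- **A different threshold for one hidden layer.** At width $d_Y<d_X$, spurious interior minima can be absent with one hidden layer, whereas they are unavoidable with two.

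**Notations.** Rows of matrices are treated as vectors. The symbols $\circ$ and $/$ denote entrywise product and quotient, $\mathbf 1$ is the all-ones vector, and $\mathbf 1_J$ is the indicator of $J$. Norms are Euclidean or Frobenius, and $P_V$ is the orthogonal projection onto $V$. The affine dependencies among the columns of $M$ form the space
$$N(M)=\{\nu: M\nu=0,\ \mathbf 1^T\nu=0\}.$$
We say that $M$ has *full affine rank* if its rows together with $\mathbf 1$ are linearly independent.

## 2 Related work

Several works obtain spurious minima by making a network imitate an affine model. Yun et al. (2019) treat one hidden layer with scalar output. He et al. (2020) treat any depth and output dimension, and Goldblum et al. (2020) and Ding et al. (2019) give related constructions. Liu (2021) constructs non-affine spurious minima of ReLU networks of width $2d_Y$. Christof and Kowalczyk (2022) allow any nonpolynomial continuous activation with an affine segment. They assume scalar output and width at least two, with no width condition if the segment is flat. They note that vector outputs require adapted width assumptions. All these results give sufficient conditions only.

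Other works exclude spurious minima under further hypotheses. For shallow leaky ReLU networks, Laurent and von Brecht (2018b) assume linearly separable data and hinge loss, and Cheridito et al. (2021) assume an affine target. Soudry and Carmon (2016) study differentiable local minima with noisy activations. Karhadkar et al. (2023) exclude bad differentiable minima from most cells of overparameterized networks. Our examples have nonlinear labels and cover every cell at every depth.

We borrow two tools from the linear theory. Eliminating a narrow output layer by least squares goes back to Bourlard and Kamp (1988) and Baldi and Hornik (1989). Perturbing weights in a direction invisible to the data is the method of Laurent and von Brecht (2018a). Our threshold also mirrors the minimum width $\max\{d_X+1,d_Y\}$ for universal approximation found by Park et al. (2021).

## 3 The exact width condition for deep networks

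### 3.1 Preliminaries

A sample consists of $X\in\mathbb R^{d_X\times n}$ and $Y\in\mathbb R^{d_Y\times n}$. Put $d_0=d_X$, $d_L=d_Y$ and $H_0=X$. The network with parameters $\theta=(W_k,b_k)_{k=1}^L$ computes
$$Z_k=W_kH_{k-1}+b_k\mathbf 1^T\in\mathbb R^{d_k\times n},\qquad H_k=h(Z_k)\quad(k<L),\qquad \hat Y=Z_L .$$
Its residual is $E=\hat Y-Y$, and its risk is $\mathcal R=\frac12\|E\|^2$. A local minimum is *spurious* if its risk exceeds $\inf\mathcal R$.

The activation $h$ is continuous, piecewise linear with finitely many pieces, and not affine. A piece is *flat* if its slope is zero. A turning point is *monotone* if its two slopes have positive product. A *leaky ReLU* equals $s_-z$ for $z\le0$ and $s_+z$ for $z\ge0$, with distinct $s_\pm>0$.

A *cell* is a connected component of the set of parameters for which no entry of $Z_1,\dots,Z_{L-1}$ is a turning point. In a cell, $H_k=D_k\circ Z_k+\text{const}$ for a fixed matrix of slopes $D_k$.

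We keep both data assumptions of He et al. (2020).

**Assumption 1.** No affine map sends $X$ to $Y$.

**Assumption 2.** The columns of $X$ are distinct.

**Definition 1.** Spurious minima are *unavoidable* for an activation and an architecture if every sample satisfying Assumptions 1 and 2 has a spurious interior local minimum.

**Definition 2.** A unit vector $c\perp\mathbf 1$ is *generic* for an activation without flat pieces if $\sum_i c_i/D_i\neq0$ for every nonconstant vector $D$ of its slopes.

Genericity excludes only finitely many hyperplanes of $\mathbf 1^\perp$. It implies that all $c_i$ are nonzero. It also implies that, for every vector $D$ of slopes,
$$g\perp\mathbf 1\ \text{ and }\ D\circ g\in\mathbb Rc\quad\Longrightarrow\quad g\in\mathbb Rc.\tag{2}$$

### 3.2 Main results

**Theorem 1 (Exact width condition).** *Let $L\ge3$. Suppose that $h$ has a monotone turning point and no flat piece. Then spurious minima are unavoidable if and only if (1) holds.*

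This covers every strictly monotone piecewise linear activation that is not affine. Sufficiency is part (a) of the next proposition.

**Proposition 1.** *A sample satisfying Assumptions 1 and 2 has infinitely many spurious interior local minima in each of these cases:*

*(a) $L\ge3$, $h$ has a monotone turning point, and (1) holds;*

*(b) every hidden layer is wider than $\min\{d_X,d_Y\}$;*

*(c) $h$ has a flat piece.*

Parts (b) and (c) adapt the argument of Christof and Kowalczyk (2022) to vector outputs. Necessity in Theorem 1 comes from the following classification.

**Theorem 2 (Global or affine).** *Let $L\ge2$ and let $h$ have no flat piece. Suppose that $w=d_{L-1}$ satisfies $w\le d_k$ for $0\le k\le L-2$. Take $n=w+2$ samples with affinely independent labels and with $N(X)=\mathbb Rc$ for a generic $c$. Then every interior local minimum either is a global minimum or outputs the affine least-squares fit $Y(I-cc^T)$.*

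**Corollary 1.** *Let $L\ge2$, let $h$ have no flat piece, and suppose that (1) fails. Put $w=d_{L-1}$ and choose a generic $c\in\mathbb R^{w+2}$. Let the rows of $Q$ be an orthonormal basis of $\{\mathbf 1,c\}^\perp$. Padding with zero rows as needed, set*
$$X=\begin{bmatrix}Q\\0\end{bmatrix},\qquad Y=\begin{bmatrix}Q\\ c^T/2\\0\end{bmatrix}.\tag{3}$$
*This sample satisfies Assumptions 1 and 2. It has interior local minima, and all of them are global.*

**Remark 1.** Special labels are needed. Let $L\ge3$, let $h$ have a monotone turning point, and fix distinct, affinely dependent inputs. Then almost every $Y$ has spurious interior minima, whatever the widths (Appendix A.1).

### 3.3 Proof skeleton

Appendix A gives the proof in four stages.

**Stage (1): Sufficiency.** The best affine fit of admissible rank is an interior local minimum. A step function built from two layers improves on it.

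**Stage (2): The residual has small rank.** A bound on the rank of the backpropagated error passes from the input to the output. In Theorem 2, it forces the last hidden layer to have exactly one affine dependency $\nu$. For unit $\nu$, the risk is then $\frac12\|Y\nu\|^2$.

**Stage (3): Singular weights can be repaired.** Given $w$ linear measurements of a layer, we move the parameters slightly and keep these measurements fixed. We can do this so that the only remaining degeneracy comes from $c$.

**Stage (4): The dependency moves freely.** Unless $\nu=\pm c$, nearby networks realize all nearby dependencies. Hence $\nu$ locally minimizes a Rayleigh quotient, and so minimizes it globally.

## 4 One hidden layer has a different threshold

### 4.1 Main results

In this section, $L=2$ and $h$ is a leaky ReLU.

**Theorem 3 (Shallow threshold).** *Let $d_X\ne d_Y$. Spurious minima are unavoidable if and only if $d_1>\min\{d_X,d_Y\}$. The same holds for $d_X=d_Y$, except possibly at $d_1=d_Y$.*

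**Theorem 4 (No spurious minimum anywhere).** *Let $w=d_1\le\min\{d_X,d_Y-1\}$. Take the sample (3) with $c$ proportional to $(1,\dots,1,-w-1)$. Then every local minimum is global, including those on cell boundaries.*

### 4.2 Discussion and proof techniques

The inputs in Theorem 4 are the vertices and the centre of a regular simplex. The labels are the same points, with the centre lifted into a new dimension. Adding a single hidden neuron creates infinitely many spurious minima on this sample when $d_X=w$, by Proposition 1(b).

The new case in Theorem 3 is $d_1=d_Y<d_X$. It shows that, for one hidden layer, "wider than the output" cannot be weakened to "as wide as the output". Here no output coordinate is left in which to hide the nonlinearity. We instead hide it on a segment that crosses the centre of a simplex. Near a good fit, a neuron that bends this segment must also bend the simplex, at a cost bounded below. Appendix B contains the proofs.

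## 5 Conclusion and future directions

For deep leaky ReLU networks, comparing the last hidden layer with the other layers decides whether spurious interior minima are unavoidable. Two questions remain open.

- **Cell boundaries.** The samples behind Corollary 1 and Theorem 3 are proved free of spurious minima only inside cells. Boundary minima are excluded only in the setting of Theorem 4.
- **The remaining cases.** We have not decided the shallow case $d_X=d_1=d_Y$. For activations such as $|z|$, which have neither a flat piece nor a monotone turning point, (1) is necessary and the condition in Proposition 1(b) is sufficient.

## Appendix A: Proofs for Section 3

We use three elementary facts throughout.

**(F1)** A point sufficiently close to a local minimum and with the same risk is itself a local minimum.

**(F2)** At a local minimum, the output layer solves a linear least-squares problem. Hence $E=-YP_N$, where $N=N(H_{L-1})$. If $H_{L-1}$ has full affine rank, the solution is unique and depends continuously on $H_{L-1}$.

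**(F3)** Suppose that $v^TH_k=\kappa\mathbf 1^T$. For any $\beta$, replacing $(W_{k+1},b_{k+1})$ by $(W_{k+1}+\beta v^T,\ b_{k+1}-\kappa\beta)$ changes none of $Z_1,\dots,Z_L$.

### A.1 Stage (1): Proof of Proposition 1

Affine changes to the input and output of a neuron can be absorbed into the adjacent layers. On a finite sample, a neuron can therefore apply the identity while staying strictly inside a non-flat piece.

At a turning point $t_0$ with slopes $s_\pm$, a neuron can also apply the two-piece function $\varphi$ with these slopes. Indeed, $\varphi(z)=(h(t_0+\delta z)-h(t_0))/\delta$ on any bounded set, for small $\delta>0$. If the turning point is monotone, we may take $s_\pm>0$ after a change of sign. A neuron can then also apply
$$\varphi^{-1}(z)=-\varphi(-z)/(s_-s_+).$$

By Assumption 2, there is a vector $t=X^T\beta$ with distinct entries. Fix one.

**Step (a). Construct local minima.** Let $r=\min_{0\le k\le L}d_k$. Let $\hat Y_*=ABX+b\mathbf 1^T$ be a best affine fit whose linear part has rank at most $r$. We choose the factor $A\in\mathbb R^{d_Y\times r}$ to have rank $r$. The residual $E$ of this fit satisfies
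$$E\ne0,\qquad E\mathbf 1=0,\qquad A^TEX^T=0,$$
by Assumption 1 and by optimality in $b$ and $B$.

As in He et al. (2020), carry $BX$ through $r$ identity neurons per layer, and place the other neurons inside the same piece. Every nearby network acts on the sample as an affine map of rank at most $r$. We thus have an interior local minimum. Varying the scale of the identity neurons gives infinitely many.

**Step (b). Prove that they are spurious.**

*Part (b).* The vectors $f=\varphi(\pm(t-\tau\mathbf 1))$, $\tau\in\mathbb R$, span $\mathbb R^n$ together with $\mathbf 1$. To see this, note that their span contains every $|t-\tau\mathbf 1|$. It therefore contains $t$ and every $\max(t-\tau\mathbf 1,0)$, and these include a triangular basis.

So $Ef\neq0$ for one such $f$. Each hidden layer has a spare neuron, and a chain of them computes $f$. Adding $-\epsilon(Ef)f^T$ to the output lowers the risk for small $\epsilon>0$.

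*Part (c).* Set all weights to zero, put all hidden biases inside the flat piece, and output the mean label. All nearby networks are constant on the sample, so these points are interior local minima. Their residual is nonzero and annihilates $\mathbf 1$. The chain from part (b) improves on them.

*Part (a).* Let $z$ be a row of $BX$, and let $0\ne u\perp\mathbf 1$. We break ties as in the separation lemma of He et al. (2020). For small $\alpha>0$, the entries of $z+\alpha t$ have a fixed strict order, with gaps at least a constant times $\alpha$. Some proper upper segment $J$ of this order has $u^T\mathbf 1_J\ne0$, since otherwise $u=0$.

Choose $\tau$ in the middle of the gap below $J$. In place of $z$, let layer $L-2$ output
$$\zeta=\varphi^{-1}(z+\alpha t-\tau\mathbf 1).$$
The entries of $\zeta$ are positive exactly on $J$. Their absolute values exceed $\kappa\alpha$ for some $\kappa>0$ independent of $\alpha$. For $|\gamma|\le\kappa\alpha$, a neuron of layer $L-1$ can compute
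$$\varphi(\zeta+\gamma\mathbf 1)=z+\alpha t+\gamma(s_+-s_-)\mathbf 1_J+(\gamma s_--\tau)\mathbf 1.\tag{4}$$

*Case 1: $d_{L-1}>r$.* Let $u$ be a nonzero row of $E$, and let $z$ be the first row of $BX$. Use two neurons of the form (4), one with $\gamma=0$ and one with $\gamma\ne0$. The network can then output
$$\hat Y_*+\alpha A_{\cdot,1}t^T+a\mathbf 1_J^T$$
for any $a$. Take $a=-\epsilon E\mathbf 1_J$ with small $\epsilon>0$, and then take $\alpha$ small. The risk decreases.

*Case 2: $A^TE\ne0$.* Let $u\ne0$ be row $j$ of $A^TE$, and let $z$ be row $j$ of $BX$. Then $u^Tt=0$. Using one neuron of the form (4), the network outputs
$$\hat Y_*+A_{\cdot,j}\bigl(\alpha t+\gamma(s_+-s_-)\mathbf 1_J\bigr)^T.$$
The risk changes by $\gamma(s_+-s_-)u^T\mathbf 1_J+O(\alpha^2)$. For small $\alpha$, this is negative for one of the choices $\gamma=\pm\kappa\alpha$.

If $d_{L-1}=r$, then (1) forces $r=d_Y$. In that case $A$ is invertible, so Case 2 applies. ∎

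*Proof of Remark 1.* Case 2 uses no condition on the widths. The matrix $A$ can be chosen from $Y(I-P_{N(X)})$ alone, and $A^TE=0$ implies $A^TYP_{N(X)}=0$. This is a nontrivial linear condition on $YP_{N(X)}$. The exceptional set of labels is semialgebraic, so it has measure zero by Fubini's theorem. ∎

### A.2 Stage (2): The rank of the residual

Write $\Delta_k=\partial\mathcal R/\partial Z_k$. In a cell,
$$\Delta_L=E,\qquad \Delta_k=D_k\circ(W_{k+1}^T\Delta_{k+1}).$$
At an interior local minimum, stationarity in $(W_k,b_k)$ says that the rows of $\Delta_k$ lie in $N(H_{k-1})$.

**Lemma 1.** *If $h$ has no flat piece, then every interior local minimum satisfies*
$$\operatorname{rank}E\le q:=\max\{\dim N(X),\ n-1-d_1,\ \dots,\ n-1-d_{L-1}\}.$$

*Proof.* Fix such a minimum $\theta$. We construct subspaces $V_k$ of dimension at most $q$ with the following property. At every local minimum in the cell of $\theta$ that shares its first $k-1$ layers with $\theta$, the rows of $\Delta_k$ lie in $V_k$.

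Take $V_1=N(X)$, and suppose that $V_k$ has been constructed. If $H_k$ has full affine rank, take $V_{k+1}=N(H_k)$, which has dimension $n-1-d_k$.

Otherwise, fix $v\neq0$ with $v^TH_k$ constant, and fix $j$ with $v_j\ne0$. Consider a local minimum in the cell that shares its first $k$ layers with $\theta$. Apply (F3) with small $\beta$. By (F1), the result is another such minimum. The matrix $\Delta_{k+1}$ is unchanged, while row $j$ of $\Delta_k$ changes by
$$v_j\,(D_k)_{j,\cdot}\circ(\beta^T\Delta_{k+1}).$$
This change lies in $V_k$ for all small $\beta$. We may therefore take $V_{k+1}=V_k/(D_k)_{j,\cdot}$.

The case $k=L$ proves the lemma. ∎

### A.3 Stage (3): Repairing singular weights

**Lemma 2.** *Let $W\in\mathbb R^{m\times d}$ and $H\in\mathbb R^{d\times n}$. Let $\mathcal K\subset\mathbb R^{m\times n}$ be a subspace of dimension at most $d$, and put*
$$\mathcal U=\{U\in\mathbb R^{m\times d}:\langle\Delta,UH\rangle=0\text{ for all }\Delta\in\mathcal K\}.$$
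*For almost every $U\in\mathcal U$, the map $\Delta\mapsto(\Delta H^T,\ (W+U)^T\Delta)$ is injective on $\mathcal K$.*

*Proof.* Let $\mathcal K_0=\{\Delta\in\mathcal K:\Delta H^T=0\}$ have dimension $p$. We may assume that $p\ge1$. The space $\mathcal U=(\mathcal KH^T)^\perp$ has codimension at most $d-p$.

For $\Delta\ne0$, the linear map $U\mapsto U^T\Delta$ has rank at least $d$ on $\mathbb R^{m\times d}$. It therefore has rank at least $p$ on $\mathcal U$. Hence the solutions $U\in\mathcal U$ of $(W+U)^T\Delta=0$, if there are any, have codimension at least $p$.

The lines in $\mathcal K_0$ form a family of dimension $p-1$. The union of the corresponding solution sets is thus a semialgebraic set of positive codimension in $\mathcal U$. ∎

**Lemma 3.** *Assume the hypotheses of Theorem 2. Let $\theta$ lie in a cell, let $1\le k\le L-1$, and let $\mathcal K\subset\mathbb R^{d_k\times n}$ be a subspace of dimension at most $w$. There are points $\theta'$ arbitrarily close to $\theta$, differing from it only in the first $k$ layers, such that for all $\Delta\in\mathcal K$:*

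*(i) $\langle\Delta,Z_k(\theta')\rangle=\langle\Delta,Z_k(\theta)\rangle$;*

*(ii) if $\theta'$ is a critical point of $\langle\Delta,Z_k(\cdot)\rangle$, then the rows of $\Delta$ lie in $\mathbb Rc$.*

*Proof.* For $k=1$, take $\theta'=\theta$. Criticality says that the rows of $\Delta$ lie in $N(X)=\mathbb Rc$.

We pass from $k$ to $k+1$. Write $H=H_k(\theta)$, $W=W_{k+1}$ and $P=I-cc^T$. By Lemma 2, choose $W'=W+U$ with small $U\in\mathcal U$ such that
$$\Delta\mapsto(\Delta H^T,\ W'^T\Delta)\tag{5}$$
is injective on $\mathcal K$. If $Hc=0$, then $\mathcal KP$ defines the same space $\mathcal U$. In that case, we choose $U$ so that (5) is also injective on $\mathcal KP$.

Apply the induction hypothesis to the space $\{D_k\circ(W'^T\Delta):\Delta\in\mathcal K\}$. This changes the first $k$ layers and replaces $H$ by some $H'$. Make the change so small that the injectivity statements remain true with $H'$ in place of $H$, and that $H'c\ne0$ if $Hc\ne0$. Let $\theta'$ consist of these new layers, the matrix $W'$, and the remaining parameters of $\theta$.

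For $\Delta\in\mathcal K$, the induction hypothesis and the definition of $\mathcal U$ give
$$\langle\Delta,W'H'\rangle=\langle\Delta,W'H\rangle=\langle\Delta,WH\rangle.$$
This proves (i).

Suppose that $\theta'$ is critical for $\langle\Delta,Z_{k+1}\rangle$, and put $G=W'^T\Delta$. The derivatives in layer $k+1$ give $\Delta H'^T=0$ and $\Delta\mathbf 1=0$. By the induction hypothesis, the derivatives in the earlier layers show that the rows of $D_k\circ G$ lie in $\mathbb Rc$. Since $G\mathbf 1=0$, (2) gives $G=\gamma c^T$ for some vector $\gamma$.

If $\gamma=0$, injectivity on $\mathcal K$ gives $\Delta=0$. Otherwise $GH'^T=0$ gives $H'c=0$, and hence $Hc=0$. We then have $\Delta PH'^T=0$ and $W'^T\Delta P=0$. Injectivity on $\mathcal KP$ gives $\Delta P=0$, which proves (ii). ∎

### A.4 Stage (4): Completing the proofs

*Proof of Theorem 2.* Write $H=H_{L-1}$. Every network has $\dim N(H)\ge n-1-w=1$, so
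$$\inf\mathcal R\ \ge\ \tfrac12\min\{\|Y\nu\|^2:\ \nu\perp\mathbf 1,\ \|\nu\|=1\}.\tag{6}$$

Let $\theta$ be an interior local minimum. The labels are affinely independent, so $Y$ is injective on $\mathbf 1^\perp$. By (F2) and Lemma 1,
$$\dim N(H)=\operatorname{rank}E\le1.$$
Thus $H$ has full affine rank, $N(H)=\mathbb R\nu$ for a unit vector $\nu$, and $\hat Y=Y(I-\nu\nu^T)$. If $\nu=\pm c$, this is the affine fit.

Suppose that $\nu\ne\pm c$. Apply Lemma 3 to
$$\mathcal K=\{D_{L-1}\circ(a\nu^T):a\in\mathbb R^w\}.$$
By (i), $H(\theta')\nu=0$. By (2), no nonzero member of $\mathcal K$ has all its rows in $\mathbb Rc$. By (ii), the map $H(\cdot)\nu$ therefore has surjective differential at $\theta'$.

The implicit function theorem now applies. For every unit $\nu'\perp\mathbf 1$ close enough to $\nu$, there are hidden layers near those of $\theta'$ with $N(H)=\mathbb R\nu'$. Refit the output layer, which by (F2) changes it only slightly. The resulting risk is $\frac12\|Y\nu'\|^2$.

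Since $\theta'$ can be taken arbitrarily close to $\theta$, the vector $\nu$ is a local minimum of the quadratic form in (6) on the unit sphere of $\mathbf 1^\perp$. Every local minimum of a Rayleigh quotient is global. Hence $\theta$ attains the bound (6). ∎

*Proof of Corollary 1 and Theorem 1.* The failure of (1) means that $w\le d_k$ for $0\le k\le L-2$ and that $w<d_Y$. So the sample (3) is well defined.

We have $N(X)=\mathbb Rc$. Since $c$ has at least three nonzero entries, no two inputs coincide. Since $Yc\ne0$, no affine map fits the sample. Moreover,
$$Y^TY=P_{\mathbf 1^\perp}-\tfrac34cc^T.\tag{7}$$
Hence the labels are affinely independent, and $c$ attains the minimum in (6). Both alternatives in Theorem 2 are therefore global minima. Step (a) of Appendix A.1 shows that interior local minima exist.

This proves Corollary 1. Together with Proposition 1(a), it proves Theorem 1. ∎

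## Appendix B: Proofs for Section 4

Write $w=d_1$, $H=H_1$, $W=W_2$, $N=N(H)$ and $G=W^TE$. The space $S=N^\perp$ is spanned by $\mathbf 1$ and the rows of $H$.

### B.1 Proof of Theorem 3

Proposition 1(b) and Corollary 1 leave only the case $w=d_Y<d_X$.

**Step (a). Construct the sample.** Index $n=w+4$ points by *vertices* $1,\dots,w+1$ and three further indices $o,p,q$. Put $\rho=\max(s_\pm)/\min(s_\pm)$. Choose positive $\lambda_1,\dots,\lambda_{w+1}$ with sum one and $1-\lambda_1<1/(\rho+2)$. With $e_i$ denoting the standard basis vectors, define
$$c_1=\sum_i\lambda_ie_i-e_o,\qquad c_2=\tfrac12(e_p+e_q)-e_o,\qquad C=\operatorname{span}(c_1,c_2).$$

Let the rows of $X$ be a basis of $C^\perp\cap\mathbf 1^\perp$, padded with zeros. Then $N(X)=C$, and the pre-activation vector $z$ of each neuron ranges over $C^\perp$. The inputs are distinct, since every nonzero vector of $C$ has at least three nonzero entries.

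The labels will be close to the $w$-dimensional space
$$T=\Bigl\{f\perp\mathbf 1:\ f_o=f_p=f_q=\sum_i\lambda_if_i\Bigr\}\subset C^\perp .$$

Consider $z\in C^\perp$ with no zero entry, and let $D$ be its vector of slopes. Define
$$K_D=\{g\perp\mathbf 1:\ D\circ g\in C\},\qquad\text{so that}\qquad K_D^\perp=D\circ C^\perp+\mathbb R\mathbf 1.\tag{8}$$
Let $\Lambda<1$ be the $\lambda$-weight of the vertices at which $z$ has the sign opposite to $z_o$. Let $\mu=\frac12$ if $z_pz_q<0$, and let $\mu=0$ otherwise. The vector $(\alpha c_1+\beta c_2)/D$ is orthogonal to $\mathbf 1$ exactly when $\alpha\Lambda+\beta\mu=0$.

If $\Lambda\mu=0$, then $D$ is constant on the support of each such combination, so $K_D\subset C$. Otherwise, $K_D$ is spanned by the vector with entries
$$g_i=-\frac{\lambda_i}{2\Lambda D_i},\qquad g_o=\frac1{D_o}\Bigl(\frac1{2\Lambda}-1\Bigr),\qquad \{g_p,g_q\}=\Bigl\{\frac1{2s_-},\frac1{2s_+}\Bigr\}.$$
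This vector has three properties.

- We have $g\notin T$, because $g_p\neq g_q$.
- We have $g\not\perp T$. Indeed, the vertex part of any vector orthogonal to $T$ and $\mathbf 1$ is proportional to $\lambda$, whereas $D$ takes both values on the vertices.
- The entry $g_o$ lies outside the closed interval between $g_p$ and $g_q$. If vertex $1$ counts towards $\Lambda$, then $\Lambda>\frac12$ and $g_o<0$. Otherwise $\Lambda<1/(\rho+2)$, and $g_o>1/(2\min s_\pm)$.

Let $\mathcal G$ be the finite set of these vectors, normalized to unit length.

Let the rows of $Y_0$ be an orthogonal basis of $T$ with distinct lengths, chosen so that no row is orthogonal to any $g\in\mathcal G$. Put $M=Y_0^TY_0$. An $M$-invariant subspace containing some $g\in\mathcal G$ contains every row of $Y_0$. Since $g\notin T$, such a subspace has dimension greater than $w$. By compactness, there is $\kappa>0$ such that every subspace $B$ satisfies
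$$\dim B\le w\ \text{ and }\ B\cap\mathcal G\ne\emptyset\quad\Longrightarrow\quad\|(I-P_B)MP_B\|\ge\kappa.\tag{9}$$

Finally, obtain $Y$ by adding $\epsilon c_2^T$ to the first row of $Y_0$, where $\epsilon>0$ is small. Then $Y\mathbf 1=0$ and $Yc_2\ne0$, so Assumption 1 holds. All constants in the $O(\epsilon)$ terms below are independent of the network.

**Step (b). Bound the risk from below.**

**Lemma 4.** *There is $\eta>0$ with the following property. If $\|\hat Y-Y_0(I-gg^T)\|\le\eta$ for some $g\in\mathcal G\cup\{0\}$, then no neuron has $z_pz_q<0$.*

*Proof.* Put $F_g=T+\mathbb R\mathbf 1+\mathbb Rg$. Suppose that $z\in C^\perp$ satisfies $z_pz_q\le0$ and $h(z)\in F_g$. The value $h(z_o)$ lies between $h(z_p)$ and $h(z_q)$. By the third property of $g$, this forces $h(z)\in T+\mathbb R\mathbf 1$.

Hence $z_o=z_p=z_q=0$, and $\sum_i\lambda_ih(z_i)=0=\sum_i\lambda_iz_i$. It follows that $\sum_i\lambda_i\max(z_i,0)=0$, so $z=0$. By compactness and homogeneity, the angle between $h(z)$ and $F_g$ is bounded below over all nonzero $z\in C^\perp$ with $z_pz_q\le0$.

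Since $g\notin T$ or $g=0$, the rows of $Y_0(I-gg^T)$ and $\mathbf 1$ span a subspace of $F_g$ of dimension $w+1$. For small $\eta$, the rows of $\hat Y$ and $\mathbf 1$ span a nearby space of the same dimension. This space must be $S$, which contains $h(z)$ for every neuron. The angle bound proves the lemma. ∎

Take $\epsilon$ so small that $2\epsilon\|c_2\|\le\eta$. Then every network satisfies
$$\|E\|\ge\epsilon\|c_2\|.\tag{10}$$
If $\|\hat Y-Y_0\|>\eta$, this follows from the triangle inequality. Otherwise, Lemma 4 gives $Hc_2=0$. Then $\hat Yc_2=0$, and so $\|E\|^2=\|\hat Y-Y_0\|^2+\epsilon^2\|c_2\|^2$.

**Step (c). Show that every interior local minimum attains (10).** Fix an interior local minimum. Let $K_j$ be the space (8) for neuron $j$, and put
$$B_j=K_j\cap N,\qquad B=B_1+\dots+B_w.$$
By stationarity, row $G_j$ of $G$ lies in $B_j$.

*Claim 1: $H$ has full affine rank.* Suppose not. Then (F1) and (F3) show, as in Lemma 1, that all rows of $E$ lie in one space $K_j$. The rows of $\hat Y=YP_S$ lie in $S\cap\mathbf 1^\perp$, which has dimension less than $w$. So $\beta^T\hat Y=0$ for some unit vector $\beta$, and
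$$\beta^TY_0+O(\epsilon)=-\beta^TE\in K_j.$$
Each of the finitely many spaces $K_D$ meets $T$ only in $0$. This is a contradiction for small $\epsilon$.

*Claim 2: the rows of $E$ lie in $B$.* Let $y\perp B$. Then $W^TEy=0$. If the square matrix $W$ is invertible, we get $Ey=0$.

Otherwise, take a unit vector $v\in\ker W$. For each $j$, we have $y\in B_j^\perp=K_j^\perp+S$. By (8), we can move the hidden layer so that, up to constant rows,
$$H(t)=(I+tR)H+tvy^T$$
for some matrix $R$. Put $a=Ey$. Use the output weights $(W-\tau t\,av^T)(I+tR)^{-1}$, and cancel the constant rows with the bias. The output changes by
$$-\tau t\,av^TH-t^2(WRv+\tau a)y^T+O(t^3).$$
Since $EH^T=0$ and $W^Ta=0$, the risk changes by
$$t^2\|a\|^2\bigl(-\tau+\tfrac12\tau^2\|v^TH\|^2\bigr)+O(t^3).$$
For small $\tau>0$, local minimality forces $a=0$. This proves the claim.

By Claim 2 and (F2),
$$E=-YP_B,\qquad \hat Y=Y(I-P_B).$$
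If $B\subset C$, then $\|E\|\le\|YP_C\|=\epsilon\|c_2\|$, so the minimum is global.

Suppose instead that $B\not\subset C$. Then $B$ meets $\mathcal G$, and some neuron has $z_pz_q<0$. For this neuron $c_2^Th(z)\ne0$, so $c_2\notin N$. Consequently, every $B_k$ has dimension at most one, and $\dim B\le w$. We rule out two cases.

*Case 1: all rows of $G$ lie in $C$.* Since $\hat Y\mathbf 1=0$, we have $\hat Y=WHP_{\mathbf 1^\perp}$. Therefore
$$(I-P_B)Y^TYP_B=-\hat Y^TE=-P_{\mathbf 1^\perp}H^TG .$$
The rows of this matrix lie in $B\cap C$. It therefore equals $(I-P_B)Y^TYP_{B\cap C}$, which is $O(\epsilon)$. As $Y^TY=M+O(\epsilon)$, this contradicts (9) for small $\epsilon$.

*Case 2: some $G_j$ is a nonzero multiple of some $g\in\mathcal G$.* Then $g\in N$, so $S\subset g^\perp=K_j^\perp$. For $k\ne j$, we can thus move neuron $j$ so that row $j$ of $H$ increases by $t$ times row $k$, up to a constant. Subtract $t$ times column $j$ of $W$ from column $k$, and adjust the bias.

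The output is unchanged, so (F1) gives $G_k-tG_j\in K_k$. Hence $g\in B_k$ for every $k$, and $B=\mathbb Rg$. Now $\hat Y=Y(I-gg^T)$ is within $\eta$ of $Y_0(I-gg^T)$. This contradicts Lemma 4. ∎

### B.2 Proof of Theorem 4

Call the last index $o$, and call the other indices vertices. Replacing $h(z)$ by $-h(-z)$ if necessary, assume that $s_+>s_-$.

The vector $c$ is generic, because an average of two-valued numbers equals one of the two values only if all the numbers agree. Pre-activation vectors range over $c^\perp$. That is, the vertex entries are free, and $z_o$ is their mean. By convexity, $c^Th(z)\ge0$, with equality exactly when $z\ge0$ or $z\le0$.

Fix any local minimum.

**Step (a). Show that $c\in N$ or $c\in S$.** Let $f=h(z)$ be a row of $H$ with $c^Tf>0$. Define
$$\psi(\sigma,t)=\frac1{w+1}\sum_{i\ne o}h^{-1}(f_i+\sigma)-h^{-1}(f_o+\sigma+t).$$
The vertex entries of $f$ take both signs. Hence, for some $\kappa>0$, we have $\psi(\sigma,0)\ge\kappa|\sigma|$ for small $\sigma$ on one side of zero. This side is $\sigma\ge0$ if $f_o\ge0$, and $\sigma\le0$ otherwise.

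For $t>0$, we have $\psi(0,t)<0$ and $\psi(\sigma,t)\ge\psi(\sigma,0)-t/s_-$. So for small $t$, the function $\psi(\cdot,t)$ has a zero $\sigma=O(t)$. Thus a nearby neuron outputs $f+te_o+\sigma\mathbf 1$.

Modulo $\mathbf 1$, the vector $e_o$ is a positive multiple of $-c$. For small $t>0$, nearby networks therefore realize $H-t(Hc)c^T$ up to constant rows. After adjusting the bias, they output $\hat Y-t(\hat Yc)c^T$. By (F2) and (7), the derivative of the risk at $t=0$ is
$$-(Ec)^T\hat Yc=c^TP_NY^TYP_Sc=-\tfrac34\|P_Nc\|^2\|P_Sc\|^2.$$
This cannot be negative, so $c\in N$ or $c\in S$.

**Step (b). If $c\in N$, the minimum is global.** In this case, every neuron has $z\ge0$ or $z\le0$. Move each bias slightly away from the turning point. This changes $H$ by constant rows, which the output bias cancels. By (F1), we obtain an interior local minimum with the same risk. It is global by Corollary 1.

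**Step (c). The case $c\in S$ is impossible.** Here $e_o\in S$, so column $o$ of $E$ vanishes. Any single vertex entry of $H$ can be changed by any small $t$. Apart from that entry, only column $o$ changes, and it changes by $O(t)$. Local minimality therefore gives $G=0$.

Suppose that $H$ does not have full affine rank. The same conclusion then holds after the perturbation (F3), which forces $E=0$. But $N\ne0$ and $N\perp c$, so (F2) and (7) give $\|E\|^2=\dim N\ge1$. Hence $H$ has full affine rank, and $\|E\|^2=1$.

Now perturb the $w+1$ vertex columns of $H$ to make them affinely independent, and refit the output layer. By (F2), this is a small change of the parameters. The new unit dependency $\nu'$ has $\nu'_o\ne0$, so $c^T\nu'\ne0$. By (7), the new squared residual is
$$1-\tfrac34(c^T\nu')^2<1.$$
This contradicts local minimality. ∎
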